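# Identifying Random Cyclic Causal Models by Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data determine a linear non-Gaussian (LiNG) structural equation model (SEM) with feedback only up to an equivalence class, which can have $n!$ members. Lacerda, Spirtes, Ramsey and Hoyer (2008) showed that stability singles out the true model when its cycles are disjoint. They asked about random instances, and about searching efficiently for stable models. We prove that in large random networks the cycles need not be disjoint. Let the coefficients be independent and symmetrically distributed, at any density from bounded mean degree to the complete graph. Under a moment condition, the following holds with probability tending to one. If the spectral radius and the root-mean-square gain of the true model are at most $r<1$, then *every* other member of its class has spectral radius at least $1/r-o(1)$, and one linear assignment finds the true model in $O(n^3)$ operations. We also prove a deterministic uniqueness theorem for networks without short cycles.

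## 1 Linear SEMs and their equilibria

### 1.1 The model, with an illustration

A linear SEM on $n$ variables has the form

$$\mathbf x=B\mathbf x+\mathbf e,\qquad(1)$$

with $I-B$ invertible. Its graph has an edge $x_j\to x_i$ when $b_{ij}\ne0$. We assume that there are no self-loops, so $B$ has zero diagonal. The SEM is LiNG if the errors are independent, have non-zero variance, and include at most one Gaussian.

Equation (1) describes the equilibrium of the process $\mathbf x[t+1]=B\mathbf x[t]+\mathbf e$. The equilibrium is reached from every initial state exactly when the spectral radius $\operatorname{spr}(B)$ is less than 1. Such a SEM is called *stable*.

As an illustration, take

$$x_1=x_2+e_1,\qquad x_2=-2x_1+x_3+e_2,\qquad x_3=1.2x_2+e_3 .$$

Solving the first equation for $x_2$ and the second for $x_1$ gives

$$x_1=-0.5x_2+0.5x_3+0.5e_2,\qquad x_2=x_1-e_1,\qquad x_3=1.2x_2+e_3 .$$

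These SEMs have the same distribution and make different causal claims. Their characteristic polynomials are $\lambda^3+0.8\lambda$ and $\lambda^3+0.5\lambda-0.6$, and their spectral radii are about $0.89$ and $0.96$. So two intersecting cycles are enough to produce two stable explanations of the data.

### 1.2 Cycles and their gains

A *cycle* $C$ is a sequence of $|C|\ge2$ distinct indices $i_1,\dots,i_{|C|}$, taken up to rotation. Its *cycle-product* is $\pi_C=b_{i_1i_2}\cdots b_{i_{|C|}i_1}$, which is zero if one of the edges is absent. The largest *cycle gain* is

$$\gamma(B)=\max_C|\pi_C|^{1/|C|}.$$

A stable SEM can have $\gamma(B)>1$, as the first SEM above does.

## 2 The problem and its history

### 2.1 The problem of choosing among equivalent SEMs

We are given the distribution of a LiNG system that has settled into equilibrium. We want to know whether exactly one stable SEM entails this distribution, and to find that SEM without listing all the equivalent ones.

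Lacerda et al [1] proved uniqueness when the cycles of the true graph are disjoint. In that case every alternative reverses some cycle, and reversal inverts the cycle-product. They observed that uniqueness can fail when cycles intersect. Their first open problem asks whether exhaustive search can be improved on for random instances, and whether the stable models can be found efficiently.

### 2.2 Later work

Dai et al [2] recover the local part of the stable model, using disjoint cycles to guarantee that it is unique. Drton et al [3] give a discovery method for graphs with disjoint cycles. For a Gaussian model on a single known cycle of length at least three, stability identifies the coefficients [4]. For general graphs, Madaleno et al [5] identify the acyclic graph of strongly connected components, and Dai et al [6] characterize the equivalence class when there are latent variables.

Rothenhäusler et al [7], working with shift interventions, obtain uniqueness by *assuming* that all cycle-products have modulus below 1. That condition selects one member of the class, but it does not say whether the other members are stable.

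None of these results shows that stability identifies a network with a large, tangled feedback component. Random directed graphs have such a component as soon as the mean degree exceeds one.

## 3 Lacerda et al's description of the equivalence class

Put $W=I-B$. In the large sample limit, independent components analysis (ICA) returns $W$ up to the order and scale of its rows [1, 8].

A permutation $\sigma$ is *admissible* if $w_{i\sigma(i)}\ne0$ for all $i$. Solving equation $i$ for $x_{\sigma(i)}$, for each $i$, then gives a *candidate* $B_\sigma$. Row $\sigma(i)$ of $I-B_\sigma$ is row $i$ of $W$ divided by $w_{i\sigma(i)}$. The true model is $B_{\rm id}$. The candidates are exactly the LiNG SEMs that entail the population distribution [1, Theorems 1 and 2].

For any permutation $\tau$, let

$$a_\tau=\operatorname{sgn}(\tau)\prod_i w_{i\tau(i)}=\prod_{C\in\tau}(-\pi_C),\qquad(2)$$

where $C$ runs over the non-trivial cycles of $\tau$. Let $\operatorname{dist}(\sigma,\tau)$ be the number of indices at which $\sigma$ and $\tau$ differ, and let $|\tau|=\operatorname{dist}(\tau,{\rm id})$. For admissible $\sigma$, define the *cost*

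$$L_\sigma=\log(1/|a_\sigma|).$$

## 4 Discovering the stable SEM

### 4.1 One linear assignment

The algorithm has three steps.

1. Run ICA.
2. Match rows to columns so as to maximize the product of the moduli of the matched entries.
3. Output the corresponding candidate.

Step 2 is a linear assignment problem with costs $-\log|w_{ij}|$, which the Hungarian method solves in $O(n^3)$ operations. The output does not depend on the order or scale of the rows.

By (2), the true model is the unique maximizer exactly when $\gamma(B)<1$. This use of assignment is due to [7], and it parallels the acyclic algorithm of [8]. A unique maximizer survives small estimation errors, so no pruning is needed for consistency. Our task is to show that stability justifies this choice and excludes every other.

### 4.2 Random networks

For each $n$, let the off-diagonal entries of $B$ be independent, with each $b_{ij}$ distributed like $-b_{ij}$. We assume that there are constants $0<\rho<1$ and $1\le K_1\le K_2\le\cdots$, independent of $n$, such that:

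- **(A1)** $\sum_jE\,b_{ij}^2\le\rho^2$ for every $i$.
- **(A2)** $E\,b_{ij}^{2h}\le K_h/n$ for all $i,j$ and all integers $h\ge1$.

Thus $\rho$ bounds the root-mean-square gain.

In the *standard example*, each edge is present with probability $d/n$, where $d=d_n$ lies anywhere in $[1,n]$. Its coefficient is a copy of $\rho\xi/\sqrt d$, where $\xi$ is a fixed symmetric variable with unit variance and all moments finite. The assumptions also allow block models, mixtures of a few strong edges with many weak ones, and coefficients larger than 1.

The eigenvalues of a dense i.i.d. matrix with variance $\rho^2/n$ fill the disc of radius $\rho$ [9]. So (A1) reaches the stability threshold of dense networks. In this range the operator norm can exceed 1, and the absolute row sums can be of order $\sqrt n$.

The main result is Theorem 7. It says that, with probability tending to one, if $\max(\rho,\operatorname{spr}B)\le r<1$, then all other candidates have spectral radius at least $1/r-o(1)$, and the algorithm returns $B$.

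## 5 Theory

### 5.1 One formula for all candidates

Define

$$g_\sigma(z)=\sum_\tau a_\tau z^{\operatorname{dist}(\sigma,\tau)},\qquad f_\sigma(z)=z^{-|\sigma|}g_\sigma(z).$$

**Theorem 1** *For admissible $\sigma$, we have $g_\sigma(z)=a_\sigma\det(I-zB_\sigma)$. Moreover, $f_\sigma(z)=\det(I-\Phi\circ B)$, where $\circ$ is the entrywise product and*

$$\Phi_{ij}=\begin{cases}z&\text{if }\sigma(i)=i,\\ 1/z&\text{if }\sigma(i)=j\ne i,\\ 1&\text{otherwise.}\end{cases}$$

**Proof:** Let $M(z)$ be $W$ with every entry other than the entries $(i,\sigma(i))$ multiplied by $z$. Expanding the determinant gives $\det M(z)=g_\sigma(z)$. Normalizing and permuting the rows of $M(z)$ gives $I-zB_\sigma$. Dividing its rows with $\sigma(i)\ne i$ by $z$ gives $I-\Phi\circ B$. □

So $B_\sigma$ is stable exactly when $g_\sigma$ has no zero in the closed unit disc. Two values of this polynomial are known:

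$$|g_\sigma(0)|=e^{-L_\sigma},\qquad g_\sigma(1)=\det W.$$

The second is the same for all candidates. We will show that $g_\sigma$ cannot climb from the first value to the second without having a zero in the disc. Because the value at 1 is shared, only *upper* bounds need to be proved for the individual candidates. This is what makes it possible to treat $n!$ of them at once.

### 5.2 Networks without short cycles are identified

The simplest form of the argument needs no randomness. The *skeleton* is the undirected multigraph with one edge for each non-zero $b_{ij}$. A reciprocal pair of edges counts as a cycle of length two.

**Theorem 2** *For every $K\ge1$ and $0<\rho<1$ there is an $\ell_0$, independent of $n$, with the following property. Suppose that every row of $B^t$ has Euclidean norm at most $K\rho^t$, for all $t\ge0$, and that the skeleton has no cycle shorter than $\ell_0$. Then $B$ is the only stable candidate, and $\gamma(B)<1$.*

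**Proof:** Put $R=\rho^{-1/2}$. Choose an integer $t\ge1$ with $K^{1/t}\rho\le1/R$, and require $\ell_0>2t$. A directed path of length $t$ is then the only directed walk of that length between its ends. So its product has modulus at most $K\rho^t$. Multiplying over all such paths on a cycle gives $\gamma(B)\le1/R$. Hence $L_\sigma\ge|\sigma|\log R$.

Fix an admissible $\sigma\ne{\rm id}$, and write $L=L_\sigma>0$. For $|z|\le R$, the rows $G_i$ of $G=(I-zB)^{-1}$ have norm at most $K/(1-R\rho)$. The function

$$h=g_\sigma/g_{\rm id}=\det(MG)$$

is analytic on this disc, with $|h(0)|=e^{-L}$ and $h(1)=1$. Row $i$ of $MG-I$ is zero if $\sigma(i)=i$. Otherwise it equals $(z-1)(G_i+b_{i\sigma(i)}G_{\sigma(i)})$. Hadamard's inequality and the bound on $|\sigma|$ give $|h|\le e^{AL}$ on the disc, for a constant $A=A(K,\rho)>0$.

Two distinct admissible permutations are at distance at least $m=\lceil\ell_0/2\rceil$. Indeed, the entries that they select in the rows where they differ contain a cycle in the bipartite graph of rows and columns. Merging row $i$ with column $i$ turns this into a non-empty closed trail in the skeleton, whose length is at most twice the distance. It follows that $h(z)=h(0)+O(z^m)$.

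Suppose that $B_\sigma$ is stable. Then $w=\log(h/h(0))$ is analytic on the unit disc, vanishes to order at least $m$ at 0, and has real part at most $N=(A+1)L$. The Schwarz lemma, applied to $w/(2N-w)$, gives

$$|w(z)|\le\frac{2N|z|^m}{1-|z|^m}.$$

Put $\theta=1/(2A)$ and $s=R^{-\theta}$. The three-circles theorem for the radii $s<1<R$, together with $h(1)=1$, yields

$$0\le\max_{|z|=s}\log|h|+\theta\max_{|z|=R}\log|h|\le L\left(-\frac12+\frac{2(A+1)s^m}{1-s^m}\right).$$

This is false once $\ell_0$ is large in terms of $K$ and $\rho$. □

### 5.3 Elementary estimates for random networks

From now on, $B$ is as in Section 4.2. We write $O_P(1)$ for a bound that is bounded in probability, and $o_P(1)$ for one that tends to zero in probability. These bounds are always uniform over the candidates and the points $z$ under discussion. "With high probability" means with probability tending to one.

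The signs of the entries can be taken to be uniform, independent, and independent of the moduli. Write $E_\pm$ for expectation over the signs alone. Admissibility, costs and $\gamma(B)$ depend only on the moduli.

Apply (A1) to all but one of the edges of a cycle, and (A2) to the remaining edge. This gives

$$\ell\sum_{|C|=\ell}E\,\pi_C^2\le K_1\rho^{2\ell-2}.\qquad(3)$$

Let $\operatorname{cyc}(\tau)$ count the non-trivial cycles of $\tau$, and put

$$Z(R,c)=\sum_\tau a_\tau^2R^{2|\tau|}c^{\operatorname{cyc}(\tau)},\qquad Z(R)=Z(R,1).$$

For fixed $c>0$ and $0<R<1/\rho$, independence and (3) give

$$E\,Z(R,c)\le\prod_C\big(1+cR^{2|C|}E\,\pi_C^2\big)=O(1).\qquad(4)$$

Each term of $Z(R)$ is at most the whole sum, so

$$L_\sigma\ge|\sigma|\log R-O_P(1).\qquad(5)$$

Given $1<R<1/\rho$, fix $R<R_1<R_2<1/\rho$. Let $\|f\|$ denote the maximum of $|f|$ on the annulus $1/R\le|z|\le R$. For a Laurent polynomial $f$ and $p\ge1$, Cauchy's formula and Jensen's inequality give

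$$E_\pm\|f\|^p\le c_0^p\max_{|z|\in\{1/R_1,R_1\}}E_\pm|f(z)|^p,\qquad(6)$$

where $c_0$ depends only on $R$ and $R_1$.

For a set $\mathcal T$ of permutations, let $f_{\sigma,\mathcal T}$ be the part of $f_\sigma$ with $\tau\in\mathcal T$. The triangle inequality gives $\big|\operatorname{dist}(\sigma,\tau)-|\sigma|\big|\le|\tau|$. Also, distinct permutations use distinct sets of off-diagonal entries, so the $a_\tau$ are orthogonal under $E_\pm$. Therefore

$$E_\pm\|f_{\sigma,\mathcal T}\|^2\le c_0^2\sum_{\tau\in\mathcal T}a_\tau^2R_1^{2|\tau|}.\qquad(7)$$

In particular, $g_{\rm id}$ is $O_P(1)$ on every disc of radius less than $1/\rho$.

Now let $r\ge\rho$ and $t<1/r$. If $\operatorname{spr}(B)\le r$, then $g_{\rm id}$ has no zeros in $|z|<1/r$. Since $g_{\rm id}(0)=1$, Harnack's inequality gives

$$\operatorname{spr}(B)\le r\quad\Longrightarrow\quad\min_{|z|\le t}\log|g_{\rm id}(z)|\ge-O_P(1).\qquad(8)$$

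### 5.4 No candidate's polynomial is large

The next two theorems bound $\log\|f_\sigma\|$ by an arbitrarily small multiple of the cost. The first treats costs up to a small multiple of $n$, and the second treats the rest.

**Theorem 3** *For every integer $m\ge1$ there is an $\alpha>0$ such that*

$$\log\|f_\sigma\|\le L_\sigma/m+O_P(1)$$

*for all admissible $\sigma$ with $L_\sigma\le\alpha n$.*

**Proof:** Split $f_\sigma=f_\sigma'+f_\sigma''$ according to whether $|\tau|\le\beta n$ or $|\tau|>\beta n$. The constant $\beta>0$ is chosen below.

Call a tuple $(\tau_1,\dots,\tau_{2m})$ *even* if every off-diagonal entry is used by an even number of its members. By (6), $E_\pm\|f'_\sigma\|^{2m}\le c_0^{2m}Y$, where

$$Y=\sum\prod_{j=1}^{2m}|a_{\tau_j}|R_1^{|\tau_j|}.$$

The sum runs over the even tuples with all $|\tau_j|\le\beta n$. Note that $Y$ does not depend on $\sigma$. We claim that $Y=O_P(1)$ for small $\beta$.

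Given an even tuple, let $\Gamma$ be the directed multigraph of the off-diagonal entries used, with their multiplicities halved. It has $|\Gamma|\le m\beta n$ edges. The tuple contributes $R_1^{2|\Gamma|}\prod_{ij\in\Gamma}b_{ij}^2$ to $Y$, the product being taken with multiplicity.

Let $U$ be the underlying simple digraph, with $v$ non-isolated vertices and $u$ edges. All its in-degrees and out-degrees are positive, so $x=u-v\ge0$. The tuple is determined by labelling each edge of $U$ with the set of members that use it. There are at most $4^m$ labels. Choose $\theta>0$ with $4^{3m\theta}R_1^2\le R_2^2$.

*Tuples with $x\le\theta|\Gamma|$.* At a vertex of $U$ with in-degree and out-degree one, the two labels agree. There are at most $2x$ other vertices, and at most $3x$ edges leave them. So at most $4^{m(3x+c)}$ tuples give the same $\Gamma$, where $c$ counts the components of $U$ that are single cycles.

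Each vertex of $\Gamma$ has equal in-degree and out-degree, at most $m$. After adding loops, its adjacency matrix has all row and column sums equal to $m$. By König's theorem it is a sum of $m$ permutation matrices. Each of the $c$ single cycles is a cycle of one of these permutations. Hence the tuples of this kind contribute at most $Z(R_2,4^m)^m$, which is $O_P(1)$ by (4).

*Tuples with $x>\theta|\Gamma|$.* The number of choices for $U$ with given $v$ and $u$ is at most

$$\binom nv\binom{v^2}u\le(3n/v)^v(3v)^u .$$

Each has at most $4^{mu}$ labellings. By (A2), each labelling contributes at most $R_1^{2mu}(K_m/n)^u$ in expectation. Put $D=9\cdot4^mR_1^{2m}K_m$. Since $u-v>\theta u$ and $v\le m\beta n$, the expected total for these $v$ and $u$ is at most

$$D^u(v/n)^{u-v}\le\big(D(m\beta)^\theta\big)^u .$$

Choose $\beta$ so that $D(m\beta)^\theta\le1/2$. Summing over $v\le u$ and over $u$ then gives at most 2. This proves the claim.

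We now take a union bound in which $\sigma$ has weight $a_\sigma^2$. We have

$$E_\pm\sum_\sigma a_\sigma^2\|f'_\sigma\|^{2m}\le c_0^{2m}Z(1)Y=O_P(1).$$

Markov's inequality, conditional on the moduli, shows that the sum itself is $O_P(1)$. So $\|f'_\sigma\|\le O_P(1)e^{L_\sigma/m}$ for all admissible $\sigma$ at once.

In the same way, (7) gives

$$E_\pm\sum_\sigma a_\sigma^2\|f''_\sigma\|^2\le c_0^2Z(1)Z(R_2)(R_1/R_2)^{2\beta n}.$$

Thus $\|f''_\sigma\|\le O_P(1)e^{L_\sigma-\alpha n}$, with $\alpha=\beta\log(R_2/R_1)$. Since $L_\sigma\ge-O_P(1)$ by (5), the two bounds together prove the theorem. □

The next proof uses the regularized determinant familiar from random matrix theory. Weak entries are controlled by concentration. Strong entries form a graph with few short cycles, so their signs hardly matter.

**Theorem 4** *For every $\varepsilon>0$, with high probability, $\log\|f_\sigma\|\le\varepsilon n$ for all admissible $\sigma$.*

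**Proof:** We will choose $\delta\in(0,1)$ first and $\eta\in(0,1)$ afterwards. For a complex matrix $X$, put

$$H=\begin{pmatrix}0&I-X\\(I-X)^*&0\end{pmatrix},\qquad\varphi(X)=\tfrac12\log\det\big((I-X)(I-X)^*+\delta^2I\big).$$

Then $\log|\det(I-X)|\le\varphi(X)=\frac12\log|\det(H-\mathrm i\delta I)|$. The inverse of $H-\mathrm i\delta I$ has operator norm at most $1/\delta$. Differentiating in a direction $\Delta$ therefore gives, in the Frobenius norm,

$$|D\varphi[\Delta]|\le\sqrt n\,\|\Delta\|_F/\delta,\qquad|D^2\varphi[\Delta,\Delta]|\le\|\Delta\|_F^2/\delta^2.\qquad(9)$$

*Step 1: reduction to exponentially many matrices.* Call an entry of $B$ *weak* if its modulus is below $\eta$, *huge* if its modulus exceeds $1/\eta$, and *strong* otherwise. By (A1), (A2) and Chebyshev's inequality, with high probability $\|B\|_F^2\le n$ and the squares of the huge entries sum to at most $2K_2\eta^2n$. We work on this event.

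Alter the matrix $\Phi$ of Theorem 1 in three ways:

- Move $z$ to the nearest point of a fixed finite $\eta$-net of the annulus.
- Replace $1/z$ by 1 at each weak entry $(i,\sigma(i))$ with $\sigma(i)\ne i$.
- Set $\Phi$ to zero at the huge entries.

These changes move $\Phi\circ B$ by at most $c_1\eta\sqrt n$ in Frobenius norm, where $c_1$ depends only on $R$ and $K_2$. By (9), they change $\varphi$ by at most $c_1\eta n/\delta$.

The altered matrices lie in a family $\mathcal F$ that depends only on the moduli, and they satisfy $|\Phi_{ij}|\le R$. Given the net point, a row with $k$ strong entries has at most $k+2$ possible forms. There are at most $n/\eta^2$ strong entries. The inequality of arithmetic and geometric means gives

$$|\mathcal F|\le O(1)\,(2+\eta^{-2})^n.\qquad(10)$$

*Step 2: the weak signs.* Let $E_{\rm w}$ denote expectation over the weak signs, with everything else fixed. We use the following inequality [10, Theorem 6.7]. Let $F$ be a function of independent uniform signs. Suppose that, at every point, the squared changes in $F$ caused by single sign flips sum to at most $V$. Then $P(F>EF+t)\le e^{-t^2/(2V)}$.

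Take $F=\varphi(\Phi\circ B)$ with $\Phi\in\mathcal F$. By (9), flipping the weak sign at $(i,j)$ changes $F$ by at most

$$2R|b_{ij}||\nabla_{ij}|+2R^2b_{ij}^2/\delta^2,$$

where the gradient satisfies $\|\nabla\|_F^2\le n/\delta^2$. So we may take $V=16R^4\eta^2n/\delta^4$. For $t=\varepsilon n/4$ and small $\eta$, the probability bound outweighs (10), because $\eta^{-2}$ grows faster than $\log(2+\eta^{-2})$. Thus, with high probability,

$$\varphi(\Phi\circ B)\le E_{\rm w}\varphi(\Phi\circ B)+\varepsilon n/4\quad\text{for all }\Phi\in\mathcal F.$$

*Step 3: the strong signs.* We show that

$$\max_{\Phi\in\mathcal F}\big|E_{\rm w}\varphi(\Phi\circ B)-E_\pm\varphi(\Phi\circ B)\big|=n\cdot o_P(1).\qquad(11)$$

Expand $\operatorname{tr}H^{2q}$ as a sum over closed walks of length $2q$ on the rows and columns. Diagonal entries have weight 1. The off-diagonal entries used by a walk form a connected multigraph $U$ on the indices visited, in which $(i,j)$ and $(j,i)$ are different edges. Let $U$ have $v$ vertices and $u$ edges.

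Suppose that $U$ is a tree. Then each entry is crossed equally often in the two directions, and the weight of the walk does not depend on any sign. The walk also spans a tree in the bipartite graph, so it takes $q$ steps toward its starting point and $q$ steps away from it. A step toward the start is forced. A step away uses the diagonal entry, uses an earlier entry, or reaches a new index.

Hence there are at most $2(4(q+2))^q$ such walks up to renaming of indices, and each has at most $n^{u+1}$ namings. Their total weight is bounded, for all $\Phi\in\mathcal F$, by a variable $S_q$ that depends only on the moduli and satisfies

$$E\,S_q\le2n\big(4(q+2)K_1R^2/\eta^2\big)^q.\qquad(12)$$

Suppose instead that $U$ is not a tree, so that $u\ge v$. Under either $E_{\rm w}$ or $E_\pm$, the walk contributes zero unless it avoids the huge entries and uses each of its weak entries at least twice. In the remaining case, its contribution has modulus at most $(R/\eta)^{2q}\prod_{ij\in U}b_{ij}^2$. For fixed $q$, the sum of these bounds has expectation $O(1)$ by (A2).

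So $E_{\rm w}\operatorname{tr}H^{2q}$ and $E_\pm\operatorname{tr}H^{2q}$ differ by $O_P(1)$, and both are at most $S_q+O_P(1)$, uniformly in $\Phi$.

Now $\varphi=\frac12\operatorname{tr}\psi(H)$, where

$$\psi(x)=\tfrac12\log(x^2+\delta^2)=\log\delta+\int_0^\infty(1-\cos xt)\,e^{-\delta t}\,\frac{dt}t .$$

Given $\zeta>0$, cut off the integral at a point $T$ beyond which it contributes at most $\zeta$ for all $x$. Taylor's formula for the cosine then gives, for every $q\ge1$, an even polynomial $Q_q$ such that

$$|\psi(x)-Q_q(x)|\le\zeta+(Tx)^{2q}/(2q)!\quad\text{for all real }x.$$

The left side of (11) is therefore at most

$$2\zeta n+T^{2q}S_q/(2q)!+O_P(1).$$

By (12), the expectation of the middle term, divided by $n$, tends to zero as $q\to\infty$, uniformly in $n$. Choose $\zeta$ small, then $q$ large, and let $n\to\infty$. This proves (11).

*Step 4: averaging over all signs.* The Cauchy–Binet formula gives

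$$e^{2\varphi(X)}=\sum_{|J|=|J'|}\delta^{2(n-|J|)}\,|\det(I-X)_{J,J'}|^2 .$$

Averaging over the signs removes the cross terms in each squared minor, as in the identity of Godsil and Gutman [11]. So, for all $\Phi\in\mathcal F$,

$$E_\pm e^{2\varphi(\Phi\circ B)}\le\mathcal M:=\sum_\mu\delta^{2(n-|\operatorname{dom}\mu|)}\prod_{\mu(i)\ne i}R^2b_{i\mu(i)}^2,$$

where $\mu$ runs over the partial injections of $\{1,\dots,n\}$.

Such a map splits the indices into fixed points, cycles, and $n-|\operatorname{dom}\mu|$ paths, where a path may be a single index. Index the paths by their starting points. Independence and (A1) give

$$E\,\mathcal M\le E\,Z(R)\left(1+\frac{\delta^2}{1-R^2\rho^2}\right)^n .$$

By the inequalities of Markov and Jensen, with high probability $E_\pm\varphi(\Phi\circ B)\le n\delta^2/(1-R^2\rho^2)$ for all $\Phi\in\mathcal F$.

Together, the four steps give

$$\frac1n\log\|f_\sigma\|\le\frac{c_1\eta}\delta+\frac\varepsilon4+o_P(1)+\frac{\delta^2}{1-R^2\rho^2}.$$

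Choosing $\delta$ small, and then $\eta$ small, completes the proof. □

Apply Theorem 3 with $m\ge1/\varepsilon$, and Theorem 4 with $\varepsilon\alpha$ in place of $\varepsilon$. Using $L_\sigma\ge-O_P(1)$, we obtain, for every $\varepsilon>0$,

$$\log\|f_\sigma\|\le\varepsilon L_\sigma+O_P(1)\quad\text{for all admissible }\sigma.\qquad(13)$$

### 5.5 Cheap reversals behave like disjoint cycles

The bound (13) will exclude all candidates of large cost. For the others, the argument of [1] holds approximately.

**Theorem 5** *Fix $k$. Let $F_\sigma(z)$ be the principal minor of $I-zB$ on the fixed points of $\sigma$. Uniformly over $|z|\le R$, and over admissible $\sigma$ with $|\sigma|\le k$ and $L_\sigma\le k$,*

$$g_\sigma(z)=F_\sigma(z)\prod_{C\in\sigma}\big(z^{|C|}-\pi_C\big)+o_P(1),$$

$$g_{\rm id}(z)=F_\sigma(z)\prod_{C\in\sigma}\big(1-\pi_Cz^{|C|}\big)+o_P(1).$$

**Proof:** The main terms collect exactly those $\tau$ in which every cycle either is a cycle of $\sigma$ or avoids the indices moved by $\sigma$. Let $\mathcal T_\sigma$ be the set of remaining permutations, and consider

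$$\sum_{|\sigma|\le k}a_\sigma^2\sum_{\tau\in\mathcal T_\sigma}a_\tau^2R_1^{2|\tau|}.$$

If $\tau\in\mathcal T_\sigma$, the union of the cycles of $\sigma$ and $\tau$ has more edges than vertices. By (A2), the terms with $|\tau|\le t$ therefore have total expectation $O(1/n)$, for each fixed $t$. The other terms sum to at most $(R_1/R_2)^{2t}Z(1)Z(R_2)$. So the whole sum is $o_P(1)$.

By (7) and Markov's inequality,

$$\sum_{|\sigma|\le k}a_\sigma^2\big(\|f_{\sigma,\mathcal T_\sigma}\|^2+\|f_{{\rm id},\mathcal T_\sigma}\|^2\big)=o_P(1).$$

The remainders in the theorem are the polynomials $z^{|\sigma|}f_{\sigma,\mathcal T_\sigma}$ and $f_{{\rm id},\mathcal T_\sigma}$. Since $|a_\sigma|\ge e^{-k}$, they are $o_P(1)$ on $|z|=R$, and hence on the disc. □

For disjoint cycles, a SEM is stable exactly when each of its cycles is [1, Theorem 5]. The same is asymptotically true here. The first half of the next proof follows the method of Bordenave, Chafaï and García-Zelada [12], which Coste [13] adapted to sparse matrices.

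**Theorem 6** *Fix $\rho\le r<s$. With high probability, $\gamma(B)\le r$ implies $\operatorname{spr}(B)\le s$, and $\operatorname{spr}(B)\le r$ implies $\gamma(B)\le s$.*

**Proof:** Let $\mathcal E$ be the event $\gamma(B)\le r$. For fixed $j$, the quantity $E[1_{\mathcal E}(\operatorname{tr}B^j)^2]$ is a sum over pairs of closed walks that together use each entry an even number of times. Pairs whose union has more edges than vertices contribute $O(1/n)$.

In every other pair, both walks wind around one cycle, or they wind an even number of times around two disjoint cycles. On $\mathcal E$ we have $|\pi_C|^t\le r^{(t-2)|C|}\pi_C^2$ for $t\ge2$. So (3) gives

$$\limsup_nE[1_{\mathcal E}(\operatorname{tr}B^j)^2]\le2K_1^2\rho^{-4}j^2r^{2j}.\qquad(14)$$

Let $P_n=g_{\rm id}$ on $\mathcal E$, and $P_n=1$ otherwise. By Section 5.3 and Montel's theorem, the $P_n$ are tight as random analytic functions on $|z|<1/r$. Let $P$ be a subsequential limit in distribution.

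Near zero, $P=\exp(-\sum_jt_jz^j/j)$, where $t_j$ is the limit in distribution of $1_{\mathcal E}\operatorname{tr}B^j$. By (14) and Fatou's lemma, the series converges almost surely throughout $|z|<1/r$. So $P$ has no zeros there. Having no zero in $|z|\le1/s$ is an open condition, so $P_n$ satisfies it with high probability. This is the first implication.

For the second, suppose that $\operatorname{spr}(B)\le r$ and that $|\pi_C|>s^{|C|}$ for some $C$. Choose $\max(1,1/s)<R<1/\rho$. Then $(sR)^{2|C|}\le Z(R)$, so the length and the cost of $C$ are at most $O_P(1)$. Outside an event of arbitrarily small probability, Theorem 5 applies to $\sigma=C$ with a fixed $k$. It shows that $g_{\rm id}=o_P(1)$ at a root of $1-\pi_Cz^{|C|}$. This root has modulus below $1/s$, which contradicts (8). □

### 5.6 Every other candidate is unstable

**Theorem 7** *Let $B$ be a random network as in Section 4.2, and fix $\rho\le r<s<1$. With high probability, if $\operatorname{spr}(B)\le r$, then*

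$$\operatorname{spr}(B_\sigma)\ge1/s\quad\text{for every admissible }\sigma\ne{\rm id},$$

*and the algorithm of Section 4.1 returns $B$.*

**Proof:** Assume that $\operatorname{spr}(B)\le r$, and fix $r<s'<s$. By Theorem 6 we may assume that $\gamma(B)\le s'$. This proves the statement about the algorithm.

Suppose that some $\sigma\ne{\rm id}$ has $\operatorname{spr}(B_\sigma)<1/s$. Then $g_\sigma$ has no zero in $|z|\le s$. Choose $1/s<R<1/\rho$, and let $\mu$ be the mean of $\log|f_\sigma|$ on the circle $|z|=s$. Jensen's formula and (5) give

$$\mu=-L_\sigma+|\sigma|\log(1/s)\le-c_2L_\sigma+O_P(1),\qquad c_2=1-\frac{\log(1/s)}{\log R}>0.\qquad(15)$$

Put $\Lambda=\log\|f_\sigma\|$. The function $\Lambda-\log|f_\sigma|$ is non-negative and superharmonic on $s\le|z|\le R$. The harmonic measure of this annulus, seen from $z=1$, is at least $c_3$ times the uniform probability measure on the inner circle, for some $c_3=c_3(s,R)\in(0,1)$. Therefore

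$$\Lambda-\log|f_\sigma(1)|\ge c_3(\Lambda-\mu).$$

Now $f_\sigma(1)=g_{\rm id}(1)$, whose modulus is bounded below by (8). Together with (13), this gives

$$c_3\mu\ge-(1-c_3)\,\varepsilon L_\sigma-O_P(1).$$

Take $\varepsilon=c_2c_3/2$ and compare with (15). We obtain $L_\sigma\le O_P(1)$, and then $|\sigma|\le O_P(1)$ by (5).

So, outside an event of arbitrarily small probability, Theorem 5 applies to every such $\sigma$ with one fixed $k$. On the circle $|z|=s$, its second formula gives

$$|F_\sigma|\ge2^{-k}\big(|g_{\rm id}|-o_P(1)\big).$$

On the same circle, each factor $z^{|C|}-\pi_C$ has modulus at least $s^{|C|}-s'^{|C|}$. By (8), the main term in the formula for $g_\sigma$ therefore dominates the remainder there, with high probability.

The main term vanishes at the roots of $z^{|C|}=\pi_C$, which lie inside the circle. By Rouché's theorem, $g_\sigma$ also has a zero inside the circle. This is a contradiction. □

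The reciprocal bound cannot be improved. Take edges with probability $1/(2n)$ and coefficients $\pm r$. With probability bounded away from zero, the graph has exactly one directed cycle. The two candidates then have spectral radii $r$ and $1/r$.

Theorem 7 assumes a margin of stability. Bare stability suffices if cycle gains do not accumulate at 1:

- **(A3)** $\lim_{\varepsilon\to0}\limsup_nP(|\gamma(B)-1|\le\varepsilon)=0$.

This holds if the coefficients are bounded in modulus by a constant below 1. It also holds in the standard example whenever $\xi$ has no atoms. To see this, note that (3) disposes of long cycles, and pass to a subsequence on which $d$ converges or tends to infinity. In the first case, the cycles of a fixed length are bounded in expected number, and their gains have an atomless limit law. In the second case, $\sum_{|C|=\ell}E\,\pi_C^4\to0$ for each $\ell$.

**Corollary 1:** *Under (A1)–(A3), the probability that $B$ is stable is bounded away from zero for large $n$. Conditional on $B$ being stable, with probability tending to one, it is the only stable SEM in its equivalence class and the algorithm of Section 4.1 returns it.*

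**Proof:** Fix $\rho<r<1$, and let $p_C=P(|\pi_C|>r^{|C|})$. By Markov's inequality, (3) and (A2), the sum of the $p_C$ is bounded and their maximum tends to zero. The events $|\pi_C|\le r^{|C|}$ are decreasing in the independent moduli. So Harris's inequality gives $P(\gamma(B)\le r)\ge\prod_C(1-p_C)$, which is bounded away from zero. Theorem 6 now gives the first claim.

Fix $0<\varepsilon<1-\rho$. By Theorem 6 with $r=1$, with high probability a stable $B$ has $\gamma(B)\le1+\varepsilon$. Outside the event in (A3), it then has $\gamma(B)<1-\varepsilon$. Theorem 6 gives $\operatorname{spr}(B)\le1-\varepsilon/2$, and Theorem 7 applies. Let $n\to\infty$, and then $\varepsilon\to0$. □

## 6 Discussion

Lacerda et al established three facts about disjoint cycles. Stability can be checked one cycle at a time, reversal inverts the gain, and only the true model is stable. We have shown that all three hold asymptotically in random networks, however densely their cycles intersect. In such networks, the equilibrium distribution and the assumption of stability determine every edge and coefficient. After ICA, the search needs only one linear assignment, as in the acyclic case.

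The example of Section 1.1 shows that uniqueness cannot hold for all networks. Our results also assume causal sufficiency and no self-loops, and they concern the large sample limit. They suggest several further questions:

- Can the symmetry of the coefficients be weakened to a zero mean? Theorem 2 needs no symmetry, but the proof of Theorem 7 uses it throughout.
- How quickly does the failure probability decay with $n$, and how many samples does ICA need for the assignment to be correct?
- A sparse network with very uneven coefficients can be stable when (A1) fails. Does uniqueness extend to all such networks?
- Which patterns of short cycles can be allowed in Theorem 2?
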